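# Integrating Locally Informative Kernels with Nearly Logarithmic Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-modal data, a feature representation is often informative on only part of the collection. Suppose that each of $m$ modalities reproduces perceived distance exactly on its own subset of the items, and that these subsets cover the collection. How faithfully can one Euclidean space represent all distances, including those between items that no modality describes jointly?

We prove that distortion $O(\log m\,(\log\log m)^7)$ is always achievable, for any number of items and any feature dimensions. Since $\Omega(\log m)$ can be necessary, this determines the answer up to a power of $\log\log m$. Geometrically, this is the problem of embedding a union of $m$ Euclidean sets, posed by Mendel and Naor and by Makarychev and Makarychev. The best published bound was $O(m^{1.128}\log m)$.

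## 1 Introduction

A multi-media collection is seldom described equally well everywhere by any one set of features. Social tags may characterize famous artists and say little about obscure ones. Acoustic features may discriminate within one genre and fail in another. McFee and Lanckriet (2010) learn a separate projection of each kernel, in part so that different kernels can serve different portions of the data. They also show that every acyclic set of relative comparisons has a Euclidean realization. That construction retains only the order of the distances, so it leaves a basic question unanswered: if each portion of the data is described correctly by some modality, must one Euclidean space describe all of it approximately?

We model perceived distance as a metric $\rho$ on a set $X=X_1\cup\dots\cup X_m$. The $p$-th modality provides an isometric embedding $\phi_p$ of the *piece* $X_p$ into Hilbert space. Distances between pieces are restricted only by the triangle inequality. We seek a unified space with three properties:

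1. It approximates every distance, within pieces and between them.
2. Its accuracy does not depend on the number of items or on the feature dimensions.
3. Its accuracy degrades as slowly as possible as modalities are added.

Accuracy is measured by the *Euclidean distortion* $c_2(X)$. This is the least $c$ for which some map $\Phi$ into Hilbert space satisfies $\rho(x,y)\le\|\Phi(x)-\Phi(y)\|\le c\rho(x,y)$ for all $x,y$.

When every piece is a single item, Bourgain (1985) gives $c_2(X)=O(\log m)$, and expander graphs attain this order (Linial et al., 1995). Mendel and Naor (2013) asked whether the same bound holds for arbitrary Euclidean pieces. Makarychev and Makarychev (2016) proved a constant bound for two pieces, deduced $2^{O(m)}$ in general, and asked for the true growth rate (their Question 6). Chakarov et al. (2026) recently obtained $O(m^{1.128}\log m)$. They also obtained $O(\log m)$ under the additional assumption that each piece stays Euclidean when any two other points are adjoined.

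### 1.1 Contributions

Our main result requires no additional assumption.

**Theorem 1.** *Let a metric space $X$ be the union of $m\ge2$ subsets, each isometric to a subset of Hilbert space, and let $\ell=\lceil\log_2m\rceil$. Then, for an absolute constant $C$,*
$$c_2(X)\le C\,\ell\,\log^7(2\ell).$$

The worst-case distortion is therefore $(\log m)^{1+o(1)}$. We do not remove the factor $\log^7(2\ell)$, so whether the answer is exactly $\Theta(\log m)$ remains open.

The proof has two components. First, we simplify a weighted graph on $X$ in $\ell+1$ rounds, measuring each local change with a single modality. Up to controlled errors, this expresses the graph's total squared length as the squared norm of a vector. Second, we show that this vector depends analytically on the edge weights. For a family of graphs $\alpha+z\beta$, total squared length is linear in $z$. The squared norm of a bounded analytic function that is small at zero grows only quadratically. Comparing the two bounds the slope, and hence the distortion.

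Several ideas are borrowed. Sampling at all densities comes from Bourgain (1985), and the use of reversible walks from Ball (1992) and Naor et al. (2006). Eliminating in random order resembles the algorithm of Kyng and Sachdeva (2016). Analytic dependence on conductances is familiar from the theory of composites (Bergman, 1978). Appendix A uses classical equilibrium measures and a good-$\lambda$ argument in the manner of Burkholder and Gundy (1970).

Section 2 restates the problem in terms of graphs, and Section 3 selects modalities for each item and scale. Section 4 develops the simplification procedure. Section 5 proves Theorem 1 and applies it to relative comparisons. Two technical lemmas are proved in the appendices.

### 1.2 Preliminaries

We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$. By compactness, $c_2(X)$ is the supremum of the distortions of finite subsets, so we take $X$ finite. We may assume that the pieces are disjoint and non-empty, and that all $\phi_p$ map into the same Hilbert space.

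Let $c=c_2(X)$, let $\Phi$ be an optimal embedding, and set
$$J=\lceil C_0\log_2(2c\ell)\rceil,$$
where $C_0$ is a large absolute constant. Until the final paragraph of Section 5.1, implied constants do not depend on $C_0$. We will prove that $c\lesssim\ell J^7$ and then solve for $c$.

By the theorem of Kirszbraun (1934), a Lipschitz map between subsets of Hilbert spaces extends to the whole domain with the same constant. Applied through $\Phi$, this shows that a $\Lambda$-Lipschitz map from a subset of $X$ into Hilbert space has a $c\Lambda$-Lipschitz extension to $X$.

Let $r_p(x)=\rho(x,X_p)$, and let $\psi_p(x)$ be the value of $\phi_p$ at a point of $X_p$ nearest to $x$. Let $\tilde\psi_p$ be a $c$-Lipschitz extension of $\phi_p$. Then
$$\big|\,\|\psi_p(x)-\psi_p(y)\|-\rho(x,y)\big|\le r_p(x)+r_p(y),\qquad \|\tilde\psi_p(x)-\psi_p(x)\|\le c\,r_p(x).\tag{1}$$

For a graph $L$ with non-negative edge weights $w$, a Hilbert-valued function $f$, and non-negative vertex weights $\mu$, define
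$$L(f)=\sum_{\{x,y\}}w_{xy}\|f(x)-f(y)\|^2,\qquad L[\rho]=\sum_{\{x,y\}}w_{xy}\rho(x,y)^2,\qquad \|f\|_\mu^2=\sum_x\mu(x)\|f(x)\|^2.$$
Write $\beta\preceq\alpha$ if $\beta(f)\le\alpha(f)$ for all real $f$, and hence for all Hilbert-valued $f$.

We use three further results.

- **Duality** (Linial et al., 1995). For a finite metric space $Y$, $c_2(Y)^2$ is the maximum of $\beta[\rho]/\alpha[\rho]$ over graphs on $Y$ with $\beta\preceq\alpha\ne0$.
- **Maximal inequality** (Naor et al., 2006). For a stationary reversible chain $(Z_i)$ on a finite set and real $f$, we have $\mathbb E\max_{i\le k}|f(Z_i)-f(Z_0)|^2\lesssim k\,\mathbb E|f(Z_1)-f(Z_0)|^2$. Summing over coordinates extends this to Hilbert-valued $f$.
- **Bernstein's inequality.** A Hilbert-valued trigonometric polynomial $T$ of degree $D$ satisfies $\sup\|T'\|\le D\sup\|T\|$.

## 2 A graphical view of distortion

By duality, bounding distortion amounts to comparing two weighted graphs. We will coarsen these graphs by replacing edges with random paths.

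### 2.1 Stopped walks

Let $L$ be a graph on $Y\subseteq X$ with weighted degrees $\deg$, and let $\mu>0$ be a function of *stopping rates*. At $x$, the walk $(L,\mu)$ stops with probability $\mu(x)/(\deg+\mu)(x)$, and moves to $y$ with probability $w_{xy}/(\deg+\mu)(x)$. Starting it from the measure $\mu$ gives the *path measure*
$$P(x_0,\dots,x_k)=\mu(x_0)\,\mu(x_k)\,\frac{\prod_{i=1}^kw_{x_{i-1}x_i}}{\prod_{i=0}^k(\deg+\mu)(x_i)}.\tag{2}$$
This measure is invariant under reversal, and both endpoint marginals equal $\mu$. On a path or an edge, $\rho$ denotes the distance between the endpoints, and $\Delta f$ the difference of $f$ between them.

The function $v(x)=\mathbb E_xf(x_k)$ solves $(L+\mu)v=\mu f$, where $L$ also denotes the graph Laplacian. Consequently
$$\tfrac12\int\|\Delta f\|^2\,dP=\min_u\big\{L(f-u)+\|u\|_\mu^2\big\}\le L(f),\tag{3}$$
with the minimum at $u=f-v$. We also have
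$$\int\max_i\|f(x_i)-f(x_0)\|^2\,dP\lesssim L(f).\tag{4}$$
To see this, take $\Lambda\ge\max\deg/\mu$, and consider the chain that moves from $x$ to $y$ with probability $w_{xy}/(\Lambda\mu(x))$ and otherwise stays put. It is reversible with respect to $\mu$. Running it for a geometric number of steps with mean $\Lambda$ and erasing the pauses gives our walk. The maximal inequality now gives (4).

We allow $\mu(x)=\infty$, as a limit of finite rates. Such a vertex cannot be interior to a path, and $u$ must vanish there in (3).

### 2.2 Confinement

A modality is useful only near its own piece, so we need walks that stop before they travel far. Let $\mathbb H=(0,\infty)\times\mathbb R^2$ carry the hyperbolic metric $|dq|/q_1$, and set
$$\kappa=1/100,\qquad\eta=\kappa/(4J).$$
Integrating along a segment and along a geodesic, respectively, gives
$$\begin{aligned}|q-q'|\le\eta\min(q_1,q_1')&\ \Longrightarrow\ \operatorname{dist}(q,q')\le\eta,\\ \operatorname{dist}(q,q')\le5\kappa&\ \Longrightarrow\ |q-q'|\le q_1/16.\end{aligned}\tag{5}$$
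Given $Q:Y\to\mathbb H$, call a path *wide* if its image has hyperbolic diameter greater than $4\kappa$. Below, $L(Q)$ treats $Q$ as a map into Euclidean $\mathbb R^3$.

**Lemma 2.** *Suppose that every edge of $L$ has hyperbolic length at most $\eta$ under $Q$. There are rates $\lambda\ge0$ with $\sum_x\lambda(x)Q_1(x)^2\lesssim J^2L(Q)$ that have the following property. Delete any edges from $L$, and let $\mu>0$ be at least $\lambda$ plus the weighted degree of the deleted edges. Then the resulting path measure satisfies*
$$\int_{\rm wide}\rho^2\,dP\lesssim2^{-J}c^2L[\rho].$$

The proof is in Appendix A.

## 3 Local kernel selection

### 3.1 Scales and samples

For $0\le t\le\ell$, let $R_t(x)$ be the $\min(2^t,m)$-th smallest of the distances $r_p(x)$. Set $R_{\ell+1}=3\operatorname{diam}X$. These functions are 1-Lipschitz, with $R_0=0$ and $R_1>0$.

For each $t<\ell$, draw $J$ independent *samples of level $t$*. Each includes every index $p$ independently with probability $2^{-t-1}$. The only sample of level $\ell$ is $\{1\}$.

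For a sample $\sigma$, list the values $r_p(x)$ with $p\in\sigma$, together with two copies of $R_{\ell+1}$. Let $d_\sigma(x)$ and $d_\sigma(x)+g_\sigma(x)$ be the two smallest entries. Both are 1-Lipschitz. If $g_\sigma(x)>0$, there is a unique nearest sampled piece, with index $j_\sigma(x)$.

Define $\tau_\sigma(x)=g_\sigma(x)e_{j_\sigma(x)}$, or zero if $g_\sigma(x)=0$, where the $e_p$ are orthonormal. This map is 2-Lipschitz. Indeed, $g_\sigma$ is 2-Lipschitz, and if $x$ and $y$ have distinct indices $j$ and $j'$, then
$$g_\sigma(x)+g_\sigma(y)\le r_{j'}(x)-r_j(x)+r_j(y)-r_{j'}(y)\le2\rho(x,y).$$

Finally, for $1\le t\le\ell$, let $G_t=\min(2\ell,J/\xi_t)$, with the $\xi_t$ independent and uniform on $(0,1)$. Set $G_0=1$. We have $G_t\ge1$ and $\mathbb EG_t\lesssim J^2$. By Markov's inequality, we may condition on an event of probability at least $1/2$ on which
$$\sum_tG_t\lesssim\ell J^2.\tag{6}$$

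### 3.2 Good items

Call $x$ *good* if both of the following hold.

- **(G1)** For every $0\le t\le\ell$, some sample $\sigma$ of level $t$ has $d_\sigma(x)\le R_t(x)$ and $g_\sigma(x)\ge R_{t+1}(x)-R_t(x)$.
- **(G2)** For every $1\le t\le\ell$, some $s\in\{t,\dots,\ell\}$ has $R_s(x)\le2R_t(x)$ and $G_s\,(R_{s+1}(x)-R_s(x))\ge R_t(x)$.

**Lemma 3.** *If the set $Y$ of good items satisfies $c_2(Y)\le\Lambda$ for every outcome, then $c\le2\Lambda$.*

*Proof.* Condition (G1) always holds at level $\ell$. At level $t<\ell$, a sample succeeds if it contains exactly one of the nearest $\min(2^{t+1},m)$ pieces, and that piece is among the nearest $2^t$. This has probability at least $1/(2e)>1/6$.

For (G2), consider the numbers $\gamma_s=(R_{s+1}(x)-R_s(x))/R_t(x)$, over those $s\ge t$ with $R_s(x)\le2R_t(x)$. They sum to at least 1, so those of size at least $1/(2\ell)$ sum to at least $1/2$. Before conditioning, each such $s$ succeeds independently with probability $\min(1,J\gamma_s)$.

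Thus, after conditioning, an item is bad with probability at most
$$2\ell\big((5/6)^J+e^{-J/2}\big)\le1/(4c^2).$$
For each outcome, embed $Y$ without contraction and with Lipschitz constant $\Lambda$. Extend this map to $X$ with constant $c\Lambda$. Take the direct sum over the possible sets $Y$, weighted by the square roots of their probabilities. Every squared distance is multiplied by at least $1/2$ and at most $3\Lambda^2/2$. ∎

From now on, fix an outcome and two graphs $\beta\preceq\alpha\ne0$ on $Y$. Put
$$a=\alpha[\rho],\qquad b=\beta[\rho],\qquad E(z)=a+zb,\qquad\zeta=2^{-J}c^2(a+b).$$
It suffices to prove that $b\lesssim\ell^2J^{14}a$. We will repeatedly use the fact that
$$(\alpha+\beta)(f)\le2\Lambda^2a\quad\text{whenever $f$ is $\Lambda$-Lipschitz.}\tag{7}$$

## 4 Graph simplification

Fix a set $Z\subset[0,1/4]$ of size $O(J)$, to be specified in Section 5. We run the same procedure on all the graphs $\alpha+z\beta$. Its stopping rates and all of its choices are independent of $z$.

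### 4.1 The schedule

For $1\le s\le\ell$, let $\sigma$ range over the samples of levels $s-1$ and $s$. Define
$$\Pi_s=\big(R_s,\,(G_s\tau_\sigma,d_\sigma)_\sigma\big),\qquad Q_{s,\sigma}=(R_s,\,G_sg_\sigma,\,d_\sigma)\in\mathbb H.$$
Their Lipschitz constants are $O(\sqrt JG_s)$ and $O(G_s)$, respectively.

An edge $\{x,y\}$ is *$s$-short* if $\|\Delta\Pi_s\|\le\eta\min(R_s(x),R_s(y))$. By (5), it then has hyperbolic length at most $\eta$ under each $Q_{s,\sigma}$. Apply Lemma 2 to $Q_{s,\sigma}$ and the $s$-short edges of $\alpha+z\beta$. Let $\lambda_s$ be the sum of the resulting rates over all $\sigma$ and all $z\in Z$.

We divide the stopping rates into *packets*, each with a type and an anchor.

- For each $x$ and $s$, a vertex packet of type $s$ places rate $\lambda_s(x)$ at its anchor $x$.
- For each edge $e$, an edge packet places rate $20(\alpha_e+\beta_e)$ at both endpoints. One endpoint is designated as the anchor. The type is the largest $s$ for which $e$ is not $s$-short, or 0 if there is none.

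The *cost* of a packet of type $t$ with anchor $x$ is its total rate times $R_t(x)^2$. Then
$$\text{the total cost of type }t\text{ is }O(J^4G_t^2a).\tag{8}$$
For vertex packets, this follows from Lemma 2 and (7), summed over $O(J^2)$ pairs $(\sigma,z)$. For edge packets of type $t\ge1$, we have $R_t(x)\lesssim J\|\Delta\Pi_t\|$, and (7) applies again. Packets of type 0 cost nothing.

Each packet of type $t<\ell$ with anchor $x$ receives a label $(s,\sigma)$ as follows.

- **First kind.** If $R_{t+1}(x)\ge2R_t(x)$, take $s=t+1$, and take $\sigma$ of level $t$ from (G1). Then $d_\sigma(x)\le R_t(x)$.
- **Second kind.** Otherwise, take $s$ from (G2) applied to $t+1$, and take $\sigma$ of level $s$ from (G1). Then $d_\sigma(x)\le R_s(x)\le4R_t(x)$.

In both cases,
$$s>t\qquad\text{and}\qquad G_sg_\sigma(x)\ge R_s(x)/2.\tag{9}$$
Packets with the same type and label form a *group*. Each type has at most $J$ groups of the first kind and $\ell J$ of the second. The packets of type $\ell$ form one final group. We count it as being of the first kind, with $\sigma=\{1\}$, since $r_1\le R_\ell$.

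> **Algorithm 1: Graph simplification**
>
> 1. Start with no active edges. Let $\mu$ be the sum of all packets, plus a tiny positive constant.
> 2. For $t=0,\dots,\ell$, release the groups of type $t$ one at a time, in uniformly random order.
> 3. To release a group, subtract its packets from $\mu$ and activate its edges.

At any stage, let $L$ be the active part of $\alpha+z\beta$, and let $P$ be the path measure of $(L,\mu)$. Define the *energy*
$$\mathcal E=\tfrac12\int\rho^2\,dP+\sum_{\{x,y\}\text{ inactive}}(\alpha_{xy}+z\beta_{xy})\rho(x,y)^2.$$
Initially $\mathcal E=E(z)$. At the end $\mathcal E\le a$, provided the tiny constant is small enough. The packets of inactive edges are still present in $\mu$, so at all stages
$$\beta_{\rm active}(u)\le\alpha(u)\le\alpha_{\rm active}(u)+\|u\|_\mu^2.\tag{10}$$

### 4.2 A single kernel step

Consider the release of one group of type $t$ with label $(s,\sigma)$, and drop the subscript $\sigma$ from $d,g,j$. Subscripts 0 and 1 will refer to the states before and after the release. Thus $L_1=L_0+N$, where $N$ holds the new edges, and
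$$\delta:=\mu_0-\mu_1\ge20\deg_N\qquad(0\le z\le1).$$

Let $U=\{x\in Y:G_sg(x)\ge R_s(x)/4\}$, and define wide paths using $Q_{s,\sigma}$. For the final group, take $U=Y$ and call no path wide. We record three facts. For the final group, the parts of them that we use are trivial.

- **(F1)** An edge of $L_1$ that touches $U$ has $g>0$, and the same index $j$, at both endpoints. Indeed, its type is less than $s$, so it is $s$-short. Hence $\|\Delta\tau_\sigma\|<g(x)$ at its endpoint $x\in U$.
- **(F2)** A path that meets $\operatorname{supp}\delta$ and is not wide stays in $U$. Indeed, it stays within hyperbolic distance $5\kappa$ of the anchor $x$ of any packet it meets, so (5) and (9) apply. For groups of the second kind, (5) also gives $d\lesssim R_t(x)$ along the path.
- **(F3)** For $z\in Z$, wide paths contribute $O(\zeta)$ to $\int\rho^2$ under $(L_0,\mu_0)$ and $(L_1,\mu_1)$. The same holds if the rates are increased. This is Lemma 2, since the packets of type $s$ and those of inactive edges are still present.

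Let $\mu_i^*$ equal $\mu_i$ on $U$ and $\infty$ elsewhere. Write $P_i$ and $P_i^*$ for the path measures of $(L_i,\mu_i)$ and $(L_i,\mu_i^*)$. Let $\nu\le P_0^*$ be the measure obtained by starting the walk $(L_0,\mu_0^*)$ from $\delta$. Define
$$A=\int\rho^2\,d\nu,\qquad B=J\big(\text{cost of the group}+a\cdot\mathbf 1_{\text{first kind}}+\zeta\big).$$

Let $H$ consist of the edges that touch $U$ and are active after the step, with weights $\alpha+\beta$. Let $\bar U$ be $U$ together with the endpoints of these edges. On $\bar U$, let $\omega$ be the sum, over $z\in Z$, of both endpoint marginals of $\nu$, plus a tiny positive constant. We claim that
$$\|d\|_\omega^2\lesssim B.\tag{11}$$

For the first kind, $d\le R_t$ at anchors. Applying (7) to $d$ handles the other endpoints of edge packets, so $\|d\|_\delta^2\lesssim\text{cost}+a$. Also, $\int|\Delta d|^2d\nu\le2L_0(d)\lesssim a$ by (3).

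For the second kind, (F2) bounds $\|d\|_\delta^2$, and the contribution of paths that are not wide, by a constant times the cost. On wide paths, use $d(x_k)\le d(x_0)+\rho$ and (F3). Summing over $Z$ proves (11).

The modalities selected by $j$ can now be combined into one map.

**Lemma 4.** *There are a Hilbert-valued map $\psi$ on $Y$ and a function $\theta\ge0$ on $\bar U$, both independent of $z$, such that*
$$\big|\,\|\psi(x)-\psi(y)\|-\rho(x,y)\big|\le\theta(x)+\theta(y)\quad\text{for }x,y\in\bar U\text{ with }j(x)=j(y),$$
$$\|\theta\|_\omega^2\lesssim B,\qquad H(\psi)\lesssim c^2(a+b)+2^Jc^2B.$$

The proof is in Appendix B. For functions $u$ supported on $U$, put
$$F_i(u)=L_i(\psi-u)+\|u\|_{\mu_i}^2,\qquad\|u\|_i^2=\alpha_i(u)+\|u\|_{\mu_i}^2,$$
where $\alpha_i$ is the active part of $\alpha$. Let $u_i(z)$ minimize $F_i$. Define the vector $V(z)=(u_0,\,u_0-u_1)$, with norm
$$\|V\|^2=\|u_0\|_\delta^2+\|u_0-u_1\|_1^2.$$
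This norm does not depend on $z$.

**Lemma 5.** *The map $V$ extends holomorphically to $|z|<1$, and $\|V(z)\|^2\lesssim H(\psi)$ for $|z|\le1/2$. For $z\in Z$,*
$$\tfrac12\|V\|^2-\tfrac12N[\rho]-\mathrm{err}\ \le\ \mathcal E_0-\mathcal E_1\ \le\ \tfrac32\|V\|^2+\tfrac12N[\rho]+\mathrm{err},\tag{12}$$
*where $0\le\mathrm{err}\lesssim\sqrt{(A+N[\rho])B}+B$.*

*Proof.* **Analyticity.** In the inner product of $\|\cdot\|_i$, the equation for $u_i$ has the form
$$(I+zT)u_i=f+zf'.$$
Here $T$ represents the active part of $\beta$, so $0\preceq T\preceq I$ by (10). The vectors $f$ and $f'$ represent pairing with $\psi$ over the active edges of $\alpha$ and $\beta$. Only edges touching $U$ contribute. Cauchy–Schwarz and (10) therefore bound their norms by $\sqrt{H(\psi)}$.

Hence $u_i$ is holomorphic for $|z|<1$, and $\|u_i\|_i^2\lesssim H(\psi)$ for $|z|\le1/2$. Since $\|u\|_\delta\le\|u\|_0$ and $\|u\|_1\le\|u\|_0$, the first assertion follows.

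**Localization.** Fix $z\in Z$. A path that avoids $\operatorname{supp}\delta$ has the same mass under $P_0$ and $P_1$, and also under $P_0^*$ and $P_1^*$. By (F2), a path that meets $\operatorname{supp}\delta$ and is not wide has the same mass under $P_i$ and $P_i^*$. So (F3) gives
$$\mathcal E_0-\mathcal E_1=\tfrac12\int\rho^2\,d(P_0^*-P_1^*)+N[\rho]+O(\zeta).\tag{13}$$

**Cancellation.** Define $P^\circ$ by formula (2) for $(L_0,\mu_0^*)$, with the two endpoint factors in the numerator replaced by values of $\mu_1^*$. Since $\deg_N\le\delta$, both measures $D_i=P_i^*-P^\circ$ are non-negative. They are supported on paths that meet $\operatorname{supp}\delta$.

The measure $D_0$ is at most $\nu$ plus its reversal. For finite rates, the starting marginal of $D_1$ at $x$ is
$$\mu_1^*(x)\sum_y(L_0+\mu_0^*)^{-1}(x,y)\,\delta(y).$$
By symmetry of the inverse, this is at most the terminal marginal of $\nu$ at $x$. The bound passes to infinite rates by continuity.

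Thus the endpoint marginals of $D_0$, of $D_1$, and of the edge measure $N$ are all at most $\omega$. By (F1), the two endpoints of each of their paths have the same index $j$. Put $\Theta=\theta(x_0)+\theta(x_k)$. Lemma 4 gives, for each of these three measures,
$$\big|\rho^2-\|\Delta\psi\|^2\big|\le2\rho\Theta+\Theta^2,\qquad\int\Theta^2\lesssim B.\tag{14}$$

**The Euclidean calculation.** Replace $\rho^2$ by $\|\Delta\psi\|^2$ in the main terms of (13). By (3), the result is
$$\begin{aligned}\Gamma&=F_0(u_0)-F_1(u_1)+N(\psi)\\&=\|u_0\|_\delta^2+\big[N(\psi)-N(\psi-u_0)\big]+\big[F_1(u_0)-F_1(u_1)\big].\end{aligned}$$
The first bracket has absolute value at most
$$\tfrac14N(\psi)+5N(u_0)\le\tfrac14N(\psi)+\tfrac12\|u_0\|_\delta^2.$$
The second equals $L_1(u_0-u_1)+\|u_0-u_1\|_{\mu_1}^2$. By (10), it lies between $\|u_0-u_1\|_1^2$ and $1+z$ times that quantity. Therefore
$$\tfrac12\|V\|^2-\tfrac14N(\psi)\le\Gamma\le\tfrac32\|V\|^2+\tfrac14N(\psi).\tag{15}$$

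The lower bound in (15) implies
$$\int\|\Delta\psi\|^2dD_1\le\int\|\Delta\psi\|^2dD_0+\tfrac52N(\psi).$$
We also have $\int\rho^2dD_0\le2A$, and $N(\psi)\le2N[\rho]+O(B)$ by Lemma 4. Together with (14), these give $\int\rho^2dD_1\lesssim A+N[\rho]+B$.

Cauchy–Schwarz in (14) now shows that $\mathcal E_0-\mathcal E_1$ differs from $\Gamma$ by $O\big(\sqrt{(A+N[\rho])B}+B\big)$. Substituting in (15) proves (12). ∎

### 4.3 Concatenating the steps

Let $\mathbf V(z)$ concatenate the vectors $V(z)$ over all steps and all possible release orders. Weight each order by the square root of its probability. Set
$$\Xi=\ell^2J^{10}a+\ell^3J^3\zeta.$$

**Lemma 6.** *The map $\mathbf V$ is holomorphic for $|z|<1$, and $\|\mathbf V(z)\|^2\le4^J(a+b)$ for $|z|\le1/2$. For $z\in Z$,*
$$\|\mathbf V(z)\|^2\le4E(z)+O(\Xi),\qquad E(z)\le5\|\mathbf V(z)\|^2+O(\Xi).\tag{16}$$

*Proof.* By (8), the sum of $B$ over the groups of type $t$ is $O(B_t)$, where
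$$B_t=J^5G_t^2a+\ell J^2\zeta.$$
There are $O(\ell^2J)$ steps, and $G_t\le2\ell$. For $|z|\le1/2$, Lemmas 4 and 5 therefore give
$$\|\mathbf V(z)\|^2\lesssim2^Jc^2\ell^3J^5(a+b).$$
This proves the first assertion when $C_0$ is large.

Fix $z\in Z$. Let $M$ be the largest expected energy at any stage, so that $M\ge E(z)$. Let $S$ be the expected sum of the errors in (12). The quantities $N[\rho]$ sum to $E(z)$ over all steps. Summing the left inequality in (12) up to any stage gives
$$M\le\tfrac32E(z)+S.\tag{17}$$

Suppose that $r$ groups of the current type remain. By (F2) and (F3), the value of $A$ for any of them is at most $O(\zeta)$ plus the corresponding integral for the walk $(L_0,\mu_0)$. Those integrals sum to at most $2\mathcal E_0$, since the packets sum to at most $\mu_0$. The next group is uniformly random, so
$$\mathbb EA\le2M/r+O(\zeta).$$
The harmonic sum over $r$ is $O(J)$. Within one type, the expected sum of $A+N[\rho]$ is thus $O(JM+\ell J\zeta)$.

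Apply Cauchy–Schwarz within each type. By (6), $J\big(\sum_t\sqrt{B_t}\big)^2\lesssim\Xi$, and so
$$S\lesssim\sum_t\Big(\sqrt{(JM+\ell J\zeta)B_t}+B_t\Big)\lesssim\sqrt{M\Xi}+\Xi.$$
Hence $S\le M/10+O(\Xi)$. With (17), this gives $S\le E(z)/6+O(\Xi)$.

Finally, sum both inequalities in (12) over all steps and take expectations. The energy starts at $E(z)$ and ends in $[0,a]$, which yields (16). ∎

## 5 Multiple kernel embedding

### 5.1 Proof of Theorem 1

Let $\vartheta_0=\gamma/J^2$, where $\gamma>0$ is a small absolute constant. Choose
$$Z=\Big\{\tfrac14\sin^2\vartheta\ :\ \vartheta\in\tfrac{\pi}{8J}\mathbb Z\ \text{ or }\ \vartheta=\vartheta_0\Big\}.$$
This set contains 0 and has size $O(J)$. None of the preceding implied constants depends on $\gamma$.

By Lemma 6 and Cauchy's estimate, the $i$-th Taylor coefficient of $\mathbf V$ has norm at most $2^{J+i}\sqrt{a+b}$. On $[0,1/4]$, the Taylor polynomial of degree $2J$ therefore approximates $\mathbf V$ to within $2^{-J}\sqrt{a+b}\le\sqrt\Xi$. Substituting $z=\frac14\sin^2\vartheta$ turns this polynomial into an even trigonometric polynomial $T$ of degree at most $4J$.

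Every angle is within $\pi/(16J)$ of the grid $\frac{\pi}{8J}\mathbb Z$. By Bernstein's inequality, $\sup\|T\|$ is at most five times the maximum of $\|T\|$ on the grid. The first inequality in (16) then gives
$$\sup\|T\|^2\lesssim b+\Xi,\qquad\|T(0)\|^2\lesssim\Xi.$$
Since $T'(0)=0$, two further applications of Bernstein's inequality give
$$\|T(\vartheta_0)-T(0)\|\le8J^2\vartheta_0^2\sup\|T\|.$$

Now apply the second inequality in (16) at $z=\frac14\sin^2\vartheta_0$:
$$\vartheta_0^2\,b\lesssim\|T(\vartheta_0)\|^2+\Xi\lesssim\gamma^2\vartheta_0^2\,b+\Xi.$$
For small enough $\gamma$, the first term on the right can be absorbed. We obtain
$$b\lesssim J^4\Xi=\ell^2J^{14}a+\ell^3J^7\,2^{-J}c^2(a+b).$$
For large enough $C_0$, the last term can also be absorbed, leaving $b\lesssim\ell^2J^{14}a$.

By duality, $c_2(Y)\lesssim\ell J^7$ for every outcome. Lemma 3, with $C_0$ now fixed, gives
$$c\lesssim\ell\log^7(2c\ell).$$
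Since $\log^7(2c\ell)\lesssim\sqrt{c\ell}$, this first implies $c\lesssim\ell^3$. Substituting that bound into the logarithm gives $c\lesssim\ell\log^7(2\ell)$. ∎

### 5.2 Connection to relative comparisons

The theorem has a direct interpretation in the framework of McFee and Lanckriet (2010). Let $K^1,\dots,K^m$ be kernel matrices on $n$ items, and let $K^p_x$ denote the column for item $x$.

**Corollary 7.** *Suppose that the subsets $X_p$ cover the items, and that for each $p$ some $W^p\succeq0$ satisfies*
$$(K^p_x-K^p_y)^{\mathsf T}W^p(K^p_x-K^p_y)=\rho(x,y)^2\qquad(x,y\in X_p).$$
*Then there is an embedding into $\mathbb R^{O(\log n)}$ with distortion at most $\Lambda=O(\ell\log^7(2\ell))$. It can be computed from $\rho$ alone in randomized polynomial time. After scaling, it satisfies with unit margin every comparison $(x,y,x',y')$ for which $\rho(x',y')>\Lambda\rho(x,y)$.*

*Proof.* Each $X_p$ is Euclidean, so Theorem 1 applies. Semi-definite programming finds an embedding within a factor of two of the optimal distortion (Linial et al., 1995). Random projection reduces its dimension to $O(\log n)$ at the cost of another constant factor (Johnson and Lindenstrauss, 1984). Every stated comparison then holds strictly, and there are finitely many, so scaling provides the margin. ∎

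The algorithm does not need to know which modality is informative where. If some $K^p$ is non-singular, the resulting Gram matrix also belongs to the concatenated-projection class $\{\sum_pK^pW^pK^p:W^p\succeq0\}$, since that class then contains every positive semi-definite matrix.

## 6 Conclusion

We have shown that $m$ locally exact modalities can be integrated into one Euclidean space with distortion $O(\log m\,(\log\log m)^7)$. Expander metrics with one item per piece require $\Omega(\log m)$. Up to a power of $\log\log m$, an entire Euclidean feature space is therefore no more costly to integrate than a single item.

The argument requires the pieces to be exactly Euclidean, because it relies on the errors in (1) being additive. The exponent 7 has not been optimized. The main remaining question is whether any factor of $\log\log m$ is necessary.

## Appendix A. Proof of the confinement lemma

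**One barrier.** Let $I$ and $O$ be disjoint vertex sets. Let $v:Y\to[0,1]$ minimize $L(v)$ subject to $v=0$ on $I$ and $v=1$ on $O$. Place rate
$$\lambda_{I,O}(x)=\sum_yw_{xy}v(y)$$
at each $x\in I$, and zero elsewhere. The function $v$ is harmonic outside $I\cup O$, so summation by parts shows that these rates sum to $L(v)$.

For $f=1+v$ and $x\notin O$,
$$\sum_yw_{xy}f(y)\le(\deg+\lambda_{I,O})(x)\,f(x).$$
Now delete any edges, and use stopping rates at least $\lambda_{I,O}$ plus the deleted degree. Until the walk reaches $O$, the value of $f$, set to zero after stopping, is a supermartingale. A walk started in $I$ therefore reaches $O$ with probability at most $1/2$.

**Many barriers.** Take a maximal $\kappa/4$-separated set in $\mathbb H$. For each of its points $o$, and for $0\le i<J$, put $s_i=\kappa/4+2i\eta$ and
$$I_{o,i}=\{x:\operatorname{dist}(Q(x),o)\le s_i\},\qquad O_{o,i}=\{x:\operatorname{dist}(Q(x),o)\ge s_i+\eta\}.$$
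Let $\lambda$ be the sum of the rates for all these barriers.

To bound their total, compare each minimizer with the ramp that rises linearly from 0 to 1 as the distance to $o$ goes from $s_i$ to $s_i+\eta$. These intervals are disjoint and lie in $[0,\kappa]$. Moreover, $Q_1\lesssim o_1$ on each $I_{o,i}$. Hence
$$\sum_x\lambda(x)Q_1(x)^2\lesssim\eta^{-2}\sum_oL(h_o\circ Q),\qquad h_o(q)=o_1\big(\kappa-\operatorname{dist}(q,o)\big)_+.$$
Each $h_o$ is 2-Lipschitz in the Euclidean metric, and only $O(1)$ of them are non-zero at any point. The right side is therefore $O(J^2L(Q))$.

Start a walk at $x$, and choose $o$ within $\kappa/4$ of $Q(x)$. To leave the $\kappa$-ball about $Q(x)$, the walk must cross all $J$ barriers around $o$. Edges have length at most $\eta$, so on first reaching $O_{o,i}$ the walk lies in $I_{o,i+1}$, for $i<J-1$. By the Markov property, it leaves the ball with probability at most $2^{-J}$.

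**Weighting by length.** Fix $h>0$, and consider a path with $\rho(x_0,x_k)\ge h$. Let $i$ be the first index with $\rho(x_0,x_i)\ge h/2$, and let $i'$ be the last index with $\rho(x_{i'},x_k)\ge h/2$. The triangle inequality gives $i'\ge i-1$.

If the path is wide, then either its part after $i$ leaves the $\kappa$-ball about $Q(x_i)$, or its part before $i'$ leaves the $\kappa$-ball about $Q(x_{i'})$. The index $i$ is a stopping time for the path, and $i'$ is a stopping time for its reversal. Reversibility and the preceding bound give
$$P\{\text{wide},\ \rho\ge h\}\le2\cdot2^{-J}\,P\Big\{\max_i\rho(x_0,x_i)\ge h/2\Big\}.$$
Integrate against $2h\,dh$, and apply (4) to $\Phi$:
$$\int_{\rm wide}\rho^2\,dP\lesssim2^{-J}L(\Phi)\le2^{-J}c^2L[\rho].$$
Infinite rates follow by continuity. ∎

## Appendix B. Proof of the smoothing lemma

On $\bar U$, let $f(x)=\psi_{j(x)}(x)$ and $\tilde f(x)=\tilde\psi_{j(x)}(x)$. By (F1), $j$ is constant on each component of $H$, and $d=r_j$ there.

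Run the walk $(H,2^J\omega)$ on $\bar U$, with path measure $P$. Define $\psi(x)=\mathbb E_xf(x_k)$ on $\bar U$, and $\psi=0$ elsewhere. Put
$$\theta=d+\|\psi-f\|.$$
The distance estimate in Lemma 4 follows from (1).

By Jensen's inequality, (1), and (3) applied to $\Phi$,
$$\begin{aligned}\|\psi-f\|_\omega^2&\le2^{-J}\int\|\Delta f\|^2\,dP\\&\le3\cdot2^{-J}\int\big(\rho^2+d(x_0)^2+d(x_k)^2\big)\,dP\\&\lesssim2^{-J}H(\Phi)+\|d\|_\omega^2.\end{aligned}$$
Since $2^{-J}H(\Phi)\le\zeta$, inequality (11) gives $\|\theta\|_\omega^2\lesssim B$.

Finally, by (3), $\psi$ minimizes $H(v)+2^J\|v-f\|_\omega^2$. Comparing with $v=\tilde f$ and using (1) and (11),
$$H(\psi)\le c^2(a+b)+2^Jc^2\|d\|_\omega^2\lesssim c^2(a+b)+2^Jc^2B.\qquad∎$$

## References

K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 2, 1992.

D. J. Bergman. The dielectric constant of a composite material: a problem in classical physics. *Physics Reports*, 43, 1978.

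J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52, 1985.

D. L. Burkholder and R. F. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Mathematica*, 124, 1970.

D. Chakarov, S. Mahabadi, Y. Makarychev, and A. Vakilian. Bourgain's theorem for a union of Euclidean metric spaces. arXiv:2611.08546, 2026.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22, 1934.

R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *FOCS*, 2016.

N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

K. Makarychev and Y. Makarychev. A union of Euclidean metric spaces is Euclidean. *Discrete Analysis*, 2016:14, 2016.

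B. McFee and G. Lanckriet. Learning multi-modal similarity. arXiv:1008.5163, 2010.

M. Mendel and A. Naor. Ultrametric skeletons. *Proceedings of the National Academy of Sciences*, 110, 2013.

A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134, 2006.
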